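\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathbb K}
\newcommand{\SSS}{\mathbb S}
\newcommand{\Mat}{\mathscr M_n}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Extremal Sections of Matrix $p$-balls in Growing Codimension]{Extremal Sections of High-Dimensional Matrix $p$-balls\\ in Growing Codimension and a Majorization Principle}
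\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sections of the unit ball of the Schatten $p$-norm on real, complex or quaternionic $(n\times n)$-matrices are studied. For $0<p\le\infty$, $p\ne2$, and every codimension $k\le c_pn$, the central sections of maximal volume (if $p<2$) or minimal volume (if $p>2$) are shown to be exactly those orthogonal to a space of matrices of rank at most one. A stability estimate on the exponential scale $k^2/n$ is included. For fixed $k$ and $n\ge n_0(k)$, the same extremizers are found for every non-Euclidean unitarily invariant star body whose gauge is Schur-concave or Schur-convex in the squared singular values, with $n_0(k)$ independent of the body. This rests on a correlation inequality for the majorization order on the matrix sphere, which holds in all dimensions. As a further application, the minimal and maximal hyperplane projections of the matrix $p$-balls, $1\le p\le\infty$, are determined for all $n$ above an absolute constant.
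\end{abstract}

\maketitle

\section{Introduction}

Finding the largest and the smallest sections of a convex body is one of the basic problems of geometric tomography. Exact answers are rare, and most of them concern the $\ell_p^n$-balls. Vaaler \cite{Vaaler} proved that coordinate subspaces give the smallest central sections of the cube, and Ball \cite{Ball} found its largest hyperplane sections. Meyer and Pajor \cite{MP} showed that coordinate subspaces give the largest sections of the $\ell_p^n$-ball for $1\le p\le2$ and the smallest ones for $p\ge2$. Koldobsky \cite{Kol} proved that for $p<2$ the volume of a hyperplane section is Schur-convex in the squared coordinates of the normal vector, and Barthe and Naor \cite{BN} treated projections. We refer to \cite{NT} for a survey, and to Brazitikos and Eskenazis \cite{BE} for recent progress on maximal sections for $p>2$, where a phase transition in $p$ occurs.

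These results depend on a product structure. In particular, Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN} represented a class of $p$-radial distributions on the $\ell_p^n$-ball by independent random variables, and used this to study sections and moments of linear functionals. For $p<2$ the variables are Gaussian mixtures, a fact exploited by Eskenazis, Nayar and Tkocz \cite{ENT}.

The non-commutative counterparts of the $\ell_p^n$-balls are the unit balls of the Schatten classes, or matrix $p$-balls. K\"onig, Meyer and Pajor \cite{KMP} bounded their isotropic constants, which determines the volumes of their hyperplane sections up to a constant factor. Kabluchko, Prochno and Th\"ale \cite{KPT} proved large deviation principles for their spectra. Further limit theorems and volume asymptotics are due to Juhos, Kabluchko and Prochno \cite{JKP} and to Wang and Zeng \cite{WZ}. Our starting point is the work of Kaufmann and Th\"ale \cite{KT}, who carried the $p$-radial distributions of \cite{BGMN} over to matrix $p$-balls and identified the laws and the large deviations of their singular values.

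We ask whether the sharp geometric inequalities carry over as well. The law of the singular values does not answer this by itself, since a subspace breaks the unitary invariance, and there is no product structure to fall back on. We are not aware of published results identifying extremal sections or projections of matrix $p$-balls.

Our first result is a matrix version of the theorems of Vaaler and of Meyer and Pajor for codimensions up to a constant multiple of $n$. Let $\B_p$ be the matrix $p$-ball in the space of $(n\times n)$-matrices. Let $F$ be a real subspace of dimension $k\le c_pn$, and let $F_0$ be spanned by the matrix units $E_{11},\ldots,E_{1k}$. For $2<p\le\infty$ we prove that
$$
\frac{\vol(\B_p\cap F^\perp)}{\vol(\B_p\cap F_0^\perp)}\ \ge\ \int\exp\Big(c_p\frac{k^2}{n}\big(1-\|B\|_4^4\big)\Big)\,\omega_F(\mathrm dB)\ \ge\ 1,
$$
where $\omega_F$ is the uniform distribution on the Euclidean unit sphere of $F$. For $0<p<2$ both inequalities are reversed and the exponent changes sign. The range of $k$ has the right order, because subspaces of rank-one matrices exist only up to dimension of order $n$. At the upper end of this range, different sections have exponentially different volumes.

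Our second result shows that for fixed $k$ the phenomenon has little to do with the form of the Schatten norms. For $n\ge n_0(k)$ it holds for every unitarily invariant star body whose gauge is Schur-convex or Schur-concave in the squared singular values. This covers all $2$-convex and all $2$-concave unitarily invariant norms. The threshold does not depend on the body, which may be arbitrarily close to a Euclidean ball, or may differ from one only near matrices of low rank. The same method gives the extremal hyperplane projections of $\B_p$ for all $1\le p\le\infty$ and all $n$ above an absolute constant.

The first result is proved with loop equations for a spherical integral, which we control up to an order proportional to $n$, together with a large deviation estimate. Loop equations for unitary and orthogonal integrals with small parameters were analysed by Collins, Guionnet and Maurel-Segala \cite{CGM}, and the Fourier approach to sections follows \cite{Kol}. For the second result we prove that Schur-convex functions of the squared singular values are positively correlated on the matrix sphere. The passage from a monotone semigroup to positive correlation is classical, see Herbst and Pitt \cite{HP}. A commutative relative of the monotonicity we need is due to Pinelis \cite{Pin}.

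We do not compute $c_p$ or $n_0(k)$, and we do not treat self-adjoint matrix balls. The opposite extremum for sections is identified only when there is a $k$-dimensional space of multiples of unitary matrices, which is always the case for hyperplanes.

The paper has three aims. Sections of matrix $p$-balls in growing codimension are treated in Section \ref{sec:linear}. The two ingredients of the majorization principle are proved in Sections \ref{sec:corr} and \ref{sec:mixed}. They are applied to sections, projections and $p$-radial distributions in Section \ref{sec:appl}. Notation and tools are collected in Section \ref{sec:prelim}.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}
Let $\beta\in\{1,2,4\}$ and $b:=\beta/2$. Accordingly, let $\Mat$ be the space of real, complex or quaternionic $(n\times n)$-matrices, $n\ge2$. With $\ip{B,C}:=\Re\Tr(BC^*)$ it is a Euclidean space of dimension $N:=\beta n^2$, with norm $|\cdot|$. All subspaces are real linear subspaces, and $\vol$ is the volume in the appropriate dimension. We write $\SSS$ for the Euclidean unit sphere of $\Mat$ and $\omega$ for the uniform distribution on it. For a subspace $F$, $\omega_F$ is the uniform distribution on $\SSS\cap F$.

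The word \emph{unitary} refers to the relevant field, and $U,V$ are independent Haar unitary matrices. \emph{Invariant} means invariant under left and right multiplication by unitary matrices. The vector of squared singular values of $B$ is $s^2(B)$. For $B\in\SSS$ it lies in the simplex $\Sigma_n:=\{\alpha\in\R_+^n:|\alpha|_1=1\}$, where $|\alpha|_1:=\sum_i|\alpha_i|$. Given $\alpha,\sigma\in\R_+^n$ we always put $A:=\diag(\sqrt{\alpha_i})$, $S:=\diag(\sqrt{\sigma_i})$ and
$$
\varphi_n(\alpha,\sigma):=\E\cos\big(\beta n\ip{A,USV^*}\big).
$$
This spherical integral is entire, and it is symmetric in $\alpha$ and in $\sigma$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on parameters that have been fixed, and never on $n$. The same convention applies to sequences $\eps_n\to0$.

We use two facts from calculus. On a box of bounded dimension with side lengths in $[1,4]$, one has the interpolation inequality
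\begin{equation}\label{eq:interp}
\|f\|_{C^j}\le K\|f\|_{C^0}^{1-j/m}\|f\|_{C^m}^{j/m},\qquad 0\le j\le m.
\end{equation}
Further, if $f$ is smooth and even and $g(x)=f(\sqrt x)$, then
\begin{equation}\label{eq:even}
g'(x)=\frac{f'(\sqrt x)}{2\sqrt x}=\frac12\int_0^1f''(u\sqrt x)\dd u.
\end{equation}
Thus $g^{(j)}(x)$ is controlled by $f^{(2j)}$ on $[0,\sqrt x]$. For $x\ge1/2$ it is also controlled by the first $j$ derivatives of $f$ at $\sqrt x$.

\subsection{Majorization}
We write $\alpha\succ\alpha'$ if $\alpha$ majorizes $\alpha'$, and refer to \cite{MOA} for background. For a smooth symmetric function $g$ we set
\begin{equation}\label{eq:D}
Dg(\alpha):=\frac{(\partial_1-\partial_2)g(\alpha)}{\alpha_1-\alpha_2}
=-\int_0^1\partial_2(\partial_1-\partial_2)g\big(\alpha_1,\alpha_2+u(\alpha_1-\alpha_2),\alpha_3,\ldots\big)\dd u .
\end{equation}
By the Schur--Ostrowski criterion, $g$ is Schur-convex on $\Sigma_n$ if and only if $Dg\ge0$ there. Note that $D\sum_i\alpha_i^2=2$ and $D[g(\tau\,\cdot)]=\tau^2(Dg)(\tau\,\cdot)$. We write $D_\alpha$ or $D_\sigma$ to indicate the variable.

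A subspace is a \emph{rank-one subspace} if all its elements have rank at most one. It is a \emph{Hurwitz--Radon subspace} if all its elements are multiples of unitary matrices. On their unit spheres, $s^2(B)$ is respectively maximal and minimal in $(\Sigma_n,\succ)$. Hurwitz--Radon subspaces of dimension $k$ exist if $k\le\beta$, and also if $k$ is at most the Hurwitz--Radon number of $n$.

\subsection{Geometry of matrix $p$-balls}
For $0<p\le\infty$ let $\|B\|_p$ be the $\ell_p$-(quasi-)norm of the singular values of $B$, and let $\B_p:=\{B\in\Mat:\|B\|_p\le1\}$. We put $\epsilon_p:=1$ for $p<2$ and $\epsilon_p:=-1$ for $p>2$. By the Weyl integration formula, see \cite[Section 4.2]{KT}, the image of the volume on $\Mat$ under $s^2$ has a density proportional to
\begin{equation}\label{eq:weyl}
\nabla_\beta(\sigma):=\prod_{i<j}|\sigma_i-\sigma_j|^\beta\prod_i\sigma_i^{b-1}.
\end{equation}

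We need one consequence of the large deviation principle \cite[Theorem 1.5]{KPT} and of the identification of its unique minimizer there; see also \cite[Section 6.2]{KT}. Let $Z$ be distributed according to the cone measure on $\partial\B_p$, or uniformly on $\B_p$. Then the empirical measure of the singular values of $n^{1/p}Z$ lies in any given weak neighbourhood of its limit with probability at least $1-e^{-cn^2}$, for large $n$. The limit is a dilate of the law of $|u_p|$, where $u_p$ has the Ullman distribution. That is, $u_p$ is the product of an arcsine variable on $[-1,1]$ and an independent variable with density $pt^{p-1}$ on $[0,1]$, the latter being $1$ if $p=\infty$. Hence
\begin{equation}\label{eq:ullman}
\frac{\E u_p^4}{(\E u_p^2)^2}=\frac32\cdot\frac{(p+2)^2}{p(p+4)},\qquad\text{so that}\qquad\epsilon_p\big(\E u_p^4-2(\E u_p^2)^2\big)>0 .
\end{equation}

\subsection{The Fourier transform of the Haar measure}
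Let $\psi_n(C):=\E\exp(i\sqrt{\beta n}\,\ip{C,U})$. With $W:=\sqrt{\beta n}\,V$ we have
\begin{equation}\label{eq:phipsi}
\varphi_n(\alpha,\sigma)=\E\,\psi_n(AWS).
\end{equation}
We shall use the following observation twice. If $Y\ge0$ satisfies $\Pro(Y<\eta)\le(K\eta)^{cn}$ for all $\eta>0$, then for $t\ge0$ the choice $\eta=K^{-1}(1+t)^{-1/2}$ gives
\begin{equation}\label{eq:trick}
(1+c\eta t)^{-cn}+\Pro(Y<\eta)\le2(1+t)^{-c'n}.
\end{equation}
Part (ii) of the next lemma is proved by the eigenfunction form of Stein's method, as in Meckes \cite{Meckes}.

\begin{lemma}\label{lem:haar}
For all large $n$ and all $C\in\Mat$,
\begin{itemize}
\item[(i)] $\E\exp(\sqrt{\beta n}\,\ip{C,U})\le e^{2|C|^2}$,
\item[(ii)] $|\psi_n(C)-e^{-|C|^2/2}|\le K/n$,
\item[(iii)] $|\psi_n(C)|\le2(1+|C|^2/n)^{-cn}$,
\item[(iv)] for fixed $j\ge0$ and $M$, the $j$-th derivative of $\psi_n-e^{-|\cdot|^2/2}$ at $C$, as a multilinear form, has norm at most $\eps_n(1+|C|^2)^{-M}$.
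\end{itemize}
\end{lemma}

\begin{proof}
For (i) and (ii), take $C=\diag(c_i)$ real with $|C|=1$ and put $x(U):=\sqrt{\beta n}\ip{C,U}$. On the unitary group, with the metric induced by $\Mat$, we have $\Delta x=-\lambda x$ with $\lambda=(\beta(n+1)-2)/2$. Moreover,
$$
\Theta:=\frac{|\nabla x|^2}{\lambda}=\frac{\beta n}{2\lambda}\Big(1-\sum_{i,l}c_ic_l\Re(U_{il}U_{li})\Big)\le4.
$$
The variables $\Re(U_{il}U_{li})$, $i<l$, are orthogonal, as one sees by changing the sign of a row. Their second moments are at most $K/n^2$, so $\E|\Theta-1|\le K/n$. Integration by parts gives $\frac{\mathrm d}{\mathrm dz}\E e^{zx}=z\,\E[\Theta e^{zx}]$. Solving along the real axis gives (i), and solving along the imaginary axis gives (ii).

For (iii), let $m=\lfloor n/4\rfloor$ and replace $U$ by $URV^*$, where $R$ performs independent uniform rotations in the first $m$ pairs of coordinates. Let $u_l,v_l$ be the columns of $U,V$. Averaging over $R$ and using $|J_0(t)|\le(1+ct^2)^{-1/4}$ for the Bessel function, we get
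$$
|\psi_n(C)|\le\E\prod_{j\le m}(1+cnx_j^2)^{-1/4},\qquad x_j:=\Re(u_{2j-1}^*Cv_{2j-1}+u_{2j}^*Cv_{2j}).
$$
Let $C_l:=P_lCP_l'$, where $P_l$ and $P_l'$ project onto the orthogonal complements of $u_1,\ldots,u_l$ and of $v_1,\ldots,v_l$. Condition on the first $2j-1$ columns of $U$ and $V$. Then $x_j$ is a constant plus $|C_{2j-1}v_{2j}|\theta$, where $\theta$ is independent of $v_{2j}$ and $\sqrt n\,\theta$ has a density bounded by $K$. Jensen's inequality over the singular directions of $C_{2j-1}$ gives $\E(\sqrt n|C_{2j-1}v_{2j}|/|C_{2j-1}|)^{-1/2}\le K$. Hence $w:=(n|x_j|/|C_{2j-1}|)^{-1/2}$ has conditional mean at most $K$.

The map $w\mapsto(1+tw^{-4})^{-1/4}$ is concave and increasing. So the $j$-th factor has conditional mean at most $(1+c|C_{2j-1}|^2/n)^{-1/4}$. Since $|C_l|$ decreases in $l$, we obtain with $Y:=|C_{2m}|^2/|C|^2$ that
$$
|\psi_n(C)|\le(1+c\eta|C|^2/n)^{-m/4}+\Pro(Y<\eta),\qquad\eta>0.
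$$
If $P$ is a uniform random projection of rank at least $n/2$ and $e$ is a unit vector, then $|Pe|^2$ is beta distributed, and
\begin{equation}\label{eq:beta}
\E|Pe|^{-n/4}\le K^n.
\end{equation}
Two more applications of Jensen's inequality give $\E Y^{-n/8}\le K^n$. Now (iii) follows from \eqref{eq:trick}.

For $j=0$, (iv) follows from (ii) and (iii). By (i), all derivatives of $\psi_n$ of a fixed order along unit vectors are bounded. The general case therefore follows from \eqref{eq:interp} on unit segments and polarization.
\end{proof}

\section{Sections of matrix $p$-balls in growing codimension}\label{sec:linear}

\begin{thm}\label{thm:linear}
Let $0<p\le\infty$, $p\ne2$. There is $c_p\in(0,1/2)$ such that the following holds whenever $1\le k\le c_pn$. There is a positive, continuous, symmetric function $\Phi$ on $\Sigma_n$ such that
\begin{equation}\label{eq:section}
\vol(\B_p\cap F^\perp)=\int\Phi(s^2(B))\,\omega_F(\mathrm dB)
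\end{equation}
for all $k$-dimensional subspaces $F\subset\Mat$, and such that
\begin{equation}\label{eq:logschur}
\alpha\mapsto\epsilon_p\log\Phi(\alpha)-c_p\frac{k^2}{n}\sum_i\alpha_i^2\qquad\text{is Schur-convex on }\Sigma_n.
\end{equation}
In particular, for $F_0=\operatorname{span}\{E_{11},\ldots,E_{1k}\}$ and $p<2$,
\begin{equation}\label{eq:stab}
\frac{\vol(\B_p\cap F^\perp)}{\vol(\B_p\cap F_0^\perp)}\le\int\exp\Big(-\epsilon_pc_p\frac{k^2}{n}\big(1-\|B\|_4^4\big)\Big)\,\omega_F(\mathrm dB),
\end{equation}
and the reverse inequality holds for $p>2$. Thus the section is maximal for $p<2$, and minimal for $p>2$, if and only if $F$ is a rank-one subspace. If Hurwitz--Radon subspaces of dimension $k$ exist, then exactly these give the opposite extremum.
\end{thm}

\begin{rmk}
If $F$ is spanned by $E_{1,2j-1}+E_{2,2j}$, $j\le k$, then $\|B\|_4^4=1/2$ on its unit sphere. The sections orthogonal to $F$ and to $F_0$ therefore differ by a factor of at least $\exp(c_pk^2/2n)$.
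\end{rmk}

The function $\Phi$ will be a Mellin transform of a Fourier transform. For $k$ of order $n$, its main contribution comes from a region where the Fourier transform is exponentially small. We thus need an expansion of $\varphi_n$ with an exponentially small error.

\begin{lemma}\label{lem:loop}
There are absolute constants $K,\rho>0$ such that the following holds for large $n$. Let $\sigma\in[0,1]^n$ and $m_j:=n^{-1}\sum_l\sigma_l^j$. For each $\alpha\in\R_+^n$ with $|\alpha|_1\le\rho$ there is a real number $H$, continuous in $\sigma$, such that $|H|\le Kn|\alpha|_1$ and
$$
|\varphi_n(\alpha,\sigma)-e^H|\le Ke^{-n},\qquad
\big|D_\alpha\varphi_n(\alpha,\sigma)-bn(m_2-2m_1^2)e^H\big|\le K(1+n|\alpha|_1)e^H+Ke^{-n}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: loop equations.} Put $X=USV^*$ and, for $B\in\Mat$ and $j\ge0$,
$$
\phi(B):=\E e^{\beta n\ip{B,X}},\qquad Y_j(B):=\E\big[(XX^*)^je^{\beta n\ip{B,X}}\big],\qquad G_j(B):=\E\big[(XX^*)^jXe^{\beta n\ip{B,X}}\big].
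$$
For unitary $U_1,U_2$ we have $Y_j(U_1BU_2^*)=U_1Y_j(B)U_1^*$ and $G_j(U_1BU_2^*)=U_1G_j(B)U_2^*$. Using diagonal $U_1,U_2$, and complex conjugation if $\beta=2$, we see that
$$
Y_j(A)=\phi\cdot\diag\big(y^{(j)}_i\big),\qquad G_j(A)=\phi\cdot\diag\big(\sqrt{\alpha_i}\,g^{(j)}_i\big).
$$
Here $\phi=\phi(A)$, $y_i^{(j)}$ and $g_i^{(j)}$ are real power series in $\alpha$. The series $y^{(j)}:=y_1^{(j)}$ and $g^{(j)}:=g_1^{(j)}$ are symmetric in $\alpha_2,\ldots,\alpha_n$, and those with index $i$ arise by exchanging $\alpha_1$ and $\alpha_i$. Clearly,
\begin{equation}\label{eq:loop0}
\partial_1\log\phi=bn\,g^{(0)},\qquad\sum_iy_i^{(j)}=nm_j.
\end{equation}

Differentiation under the expectation shows that $\beta n(G_j)_{11}$ is the divergence of the first column of $Y_j$ with respect to the first column of $B$. Likewise, $\beta n(Y_{j+1})_{11}$ is the divergence of the first row of $G_j$ with respect to the first row of $B$. At $B=A$, the derivatives transversal to the real diagonal matrices follow from equivariance. Indeed, for a unit scalar $e$, $i\neq l$ and the skew matrix $\Omega=eE_{il}-\bar eE_{li}$ we have
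$$
eE_{il}=\frac{\sqrt{\alpha_l}\,\Omega A-\sqrt{\alpha_i}\,A\Omega}{\alpha_l-\alpha_i},
$$
and $eE_{11}=\alpha_1^{-1/2}(eE_{11})A$ for imaginary $e$. After division by $\phi$, this yields
\begin{align}
g^{(j)}&=g^{(0)}y^{(j)}+\frac1n\Big[\frac1b\partial_1y^{(j)}+\sum_{l\ge2}\frac{y^{(j)}_1-y^{(j)}_l}{\alpha_1-\alpha_l}\Big],\label{eq:loop1}\\
y^{(j+1)}&=\alpha_1g^{(0)}g^{(j)}+\frac1n\Big[\frac{\alpha_1}b\partial_1g^{(j)}+g^{(j)}+\sum_{l\ge2}\frac{\alpha_1g^{(j)}_1-\alpha_lg^{(j)}_l}{\alpha_1-\alpha_l}\Big].\label{eq:loop2}
\end{align}
The brackets are Dunkl operators of type $B$, written in squared coordinates.

\emph{Step 2: bounds for the coefficients.} Let $x=\alpha_1$ and $p_r=\sum_i\alpha_i^r$. A polynomial $f$ of degree less than $n$ that is symmetric in $\alpha_2,\ldots,\alpha_n$ is, in a unique way, a polynomial in $x,p_1,\ldots,p_{n-1}$. Let $\|f\|$ be the sum of the absolute values of its coefficients in this representation. This norm is submultiplicative, and $|f(\alpha)|\le\|f\|\,|\alpha|_1^m$ on $\mathbb C^n$ if $f$ is homogeneous of degree $m$. In that case also $\|\partial_1f\|\le m\|f\|$. Furthermore,
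$$
\sum_{l\ge2}\frac{\alpha_1^r-\alpha_l^r}{\alpha_1-\alpha_l}=nx^{r-1}-rx^{r-1}+\sum_{t=1}^{r-1}x^{r-1-t}p_t,\qquad r\ge1.
$$
Let $\mathsf S$ be the operator that is linear over the $p_r$ and maps $x^r\mapsto x^{r-1}$ and $1\mapsto0$. Then \eqref{eq:loop1} and \eqref{eq:loop2} read
$$
g^{(j)}=g^{(0)}y^{(j)}+\mathsf Sy^{(j)}+\tfrac1n\mathsf R_1y^{(j)},\qquad
y^{(j+1)}=xg^{(0)}g^{(j)}+g^{(j)}+\tfrac1n\mathsf R_2g^{(j)}.
$$
Here $\mathsf R_1$ lowers the degree by one and $\mathsf R_2$ preserves it. In degree $m$ their norms are at most $4m$ and $4(m+1)$.

Write $[f]_m$ for the homogeneous part of degree $m$. For $m\ge1$, the second identity in \eqref{eq:loop0} determines the terms of $[y^{(j)}]_m$ without $x$ from the remaining ones. It gives $\|[y^{(j)}]_m\|\le2\|\mathsf S[y^{(j)}]_m\|$. The numbers $u_m:=\sup_j\|[y^{(j)}]_m\|$ and $v_m:=\sup_j\|[g^{(j)}]_m\|$ therefore satisfy $u_0\le1$ and, as long as $m+1\le M:=\lfloor n/16\rfloor$,
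$$
v_m\le2\Big(u_m+\sum_{i<m}v_iv_{m-1-i}\Big),\qquad u_{m+1}\le4\Big(v_m+\sum_{i\le m}v_iu_{m-i}\Big).
$$
They are thus dominated by the Taylor coefficients of the solution of $v=2(u+zv^2)$, $u=1+4z(v+uv)$. This solution is analytic near $z=0$ by the implicit function theorem. Hence $v_m\le K^{m+1}$ for $m<M$.

In the lowest degrees we find $[y^{(j)}]_0=m_j$, $[g^{(j)}]_0=m_{j+1}$ and $[y^{(1)}]_1=\gamma(x-p_1/n)$ for some $\gamma$. Equation \eqref{eq:loop1} gives $\gamma=m_2-m_1^2+O(1/n)$. Then \eqref{eq:loop2} gives
\begin{equation}\label{eq:g1}
\big\|[g^{(0)}]_1-(m_2-2m_1^2)x\big\|\le K/n.
\end{equation}

\emph{Step 3: conclusion.} Let $h$ be the Taylor polynomial of $\log\phi$ of degree $M$. By \eqref{eq:loop0} and Euler's identity, $|[h]_m(\alpha)|\le n(K|\alpha|_1)^m$. Thus $|h|\le Kn|\alpha|_1$ on a complex ball $|\alpha|_1\le\rho_0$ of absolute radius. On the same ball, $|\phi|\le e^{Kn}$ by Lemma \ref{lem:haar}(i). Since $\phi-e^h$ vanishes to order $M+1$ at the origin, the Schwarz lemma gives
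$$
|\phi-e^h|\le e^{Kn}(|\alpha|_1/\rho_0)^{M+1}\le e^{-n}
$$
on a smaller ball of absolute radius.

On a still smaller ball, Cauchy's estimates and \eqref{eq:D} give $|D(\phi-e^h)|\le Ke^{-n}$. With \eqref{eq:g1} they also give $|Dh-bn(m_2-2m_1^2)|\le K(1+n|\alpha|_1)$. Finally, $\varphi_n(\alpha,\sigma)$ is the value of the series $\phi$ at $-\alpha$, so we may take $H=h(-\alpha)$.
\end{proof}

For the rest of this section, constants may depend on $p$. Let $X$ have a density proportional to $\exp(-n\|X\|_p^p)$, or be uniform on $\B_\infty$ if $p=\infty$. Put $m_j(X):=n^{-1}\|X\|_{2j}^{2j}$.

\begin{lemma}\label{lem:gibbs}
There is $L\ge1$ such that the following holds for large $n$.
\begin{itemize}
\item[(i)] The event $\mathcal G:=\{\|X\|_\infty\le L,\ \epsilon_p(m_2(X)-2m_1(X)^2)\ge c\}$ has probability at least $1-e^{-cn}$. Every fixed moment of $\|X\|_\infty$ is bounded in $n$.
\item[(ii)] $|\E\cos(\beta n\ip{A,X})|\le4(1+|\alpha|_1)^{-cn}$ for all $\alpha\in\R_+^n$.
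\end{itemize}
\end{lemma}

\begin{proof}
List the singular values $s_1,\ldots,s_n$ of $X$ in random order. By \eqref{eq:weyl}, the conditional density of $s_1$ given the others is proportional to
$$
w(s):=s^{\beta-1}e^{-ns^p}\prod_{l\ge2}\Big(\frac{|s^2-s_l^2|}{1+s_l^2}\Big)^\beta,
$$
where $e^{-ns^\infty}$ means $\mathbf 1_{[0,1]}(s)$. Jensen's inequality gives $\int_0^1w\ge\exp\int_0^1\log w\ge e^{-Kn}$, uniformly in $s_2,\ldots,s_n$.

Each ratio in the product is at most $1+s^2$. So for $p<\infty$ and large $L$ we have $\Pro(\|X\|_\infty>t)\le e^{-nt^p/2}$ for all $t\ge L$. Moreover, $X/\|X\|_p$ follows the cone measure, and $n\|X\|_p^p$ is gamma distributed with shape $N/p$. Thus $\|X\|_p^p/n$ concentrates at $\beta/p$ at speed $n^2$. Now (i) follows from the large deviation estimate preceding \eqref{eq:ullman}, which applies directly if $p=\infty$.

If $s\le\eta\le1$, then each ratio is at most $1$, and it is at most $\eta^2$ when $s_l\le\eta$. Hence the probability that more than $n/2$ singular values lie below $\eta$ is at most $ne^{Kn}\eta^{n-1}$. Together with \eqref{eq:beta}, this shows that the squared length $Y$ of the first column of $X$ satisfies $\Pro(Y<\eta)\le(K\eta)^{cn}$. Since $UX$ has the law of $X$, Lemma \ref{lem:haar}(iii) and Jensen's inequality yield
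$$
|\E\cos(\beta n\ip{A,X})|=|\E\psi_n(\sqrt{\beta n}AX^*)|\le2\,\E(1+|AX^*|^2)^{-cn}\le2\,\E(1+|\alpha|_1Y)^{-cn}.
$$
Now (ii) follows from \eqref{eq:trick}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
By decreasing $c_p$ we may assume that $n$ is large. Let
$$
\chi(\alpha):=\E\cos(\beta n\ip{A,X/L})=\E\varphi_n(\alpha,s^2(X/L)).
$$
In the variables $n\sqrt{\alpha_i}$, all partial derivatives of $\chi$ of a fixed order are bounded, by Lemma \ref{lem:gibbs}(i). A bounded change of two of these variables changes $(1+|\alpha|_1)^{-cn}$ by a bounded factor. So Lemma \ref{lem:gibbs}(ii), \eqref{eq:interp} and \eqref{eq:even} bound all $\alpha$-derivatives of $\chi$ of order at most two by $Kn^4(1+|\alpha|_1)^{-cn}$. Using \eqref{eq:D} with $\alpha_1\ge\alpha_2$, we get
\begin{equation}\label{eq:tail}
|\chi(\alpha)|+|D\chi(\alpha)|\le Kn^4(1+|\alpha|_1)^{-cn}.
\end{equation}

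By \eqref{eq:even}, \eqref{eq:D} and the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes at most $e^{-cn}$ to $\chi$ and to $D\chi$. On $\mathcal G$ we apply Lemma \ref{lem:loop}. For $|\alpha|_1$ below a small constant and $\bar\chi:=\E[e^H\mathbf 1_{\mathcal G}]$, we obtain
$$
\bar\chi\ge\tfrac12e^{-K_1n|\alpha|_1},\qquad|\chi-\bar\chi|\le e^{-cn},\qquad\epsilon_pD\chi\ge cn\bar\chi-e^{-cn}.
$$
Hence there is $\delta=\delta(p)>0$ with
\begin{equation}\label{eq:core}
\chi(\alpha)\ge\tfrac14e^{-K_1n|\alpha|_1}\quad\text{and}\quad\epsilon_pD\chi(\alpha)\ge cn\chi(\alpha)\qquad\text{for }|\alpha|_1\le\delta.
\end{equation}

Put $\kappa=k/2$ and $\Phi(\alpha):=\int_0^\infty\tau^{\kappa-1}\chi(\tau\alpha)\dd\tau$, so that $D\Phi(\alpha)=\int_0^\infty\tau^{\kappa+1}(D\chi)(\tau\alpha)\dd\tau$. Fix $\alpha\in\Sigma_n$. By \eqref{eq:tail} there is $c_2>0$ such that, for all small $c_p$, the range $\tau>\delta$ contributes at most $e^{-c_2n}$ to either integral. On the other hand, integration over $\tau\le\kappa/(K_1n)$ shows that
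$$
I:=\int_0^\delta\tau^{\kappa-1}\chi(\tau\alpha)\dd\tau\ge\frac1{4\kappa}\Big(\frac{\kappa}{eK_1n}\Big)^\kappa\ge e^{-c_2n/2}
$$
if $c_p$ is small. In particular, $I/2\le\Phi(\alpha)\le2I$.

Let $t=\kappa/(64eK_1n)$. Since $\chi\le1$ and $\kappa\ge1/2$, the range $\tau\le t$ contributes at most $t^\kappa/\kappa\le I/2$ to $I$. Thus \eqref{eq:core} gives
$$
\epsilon_pD\Phi(\alpha)\ge cnt^2I/2-e^{-c_2n}\ge c\,\frac{k^2}{n}\,\Phi(\alpha).
$$
This proves \eqref{eq:logschur}.

The orthogonal projection of $X$ onto $F$ has a density that is continuous at the origin. By homogeneity, its value there is a multiple of $\vol(\B_p\cap F^\perp)$. By \eqref{eq:tail} and Fourier inversion in polar coordinates, it is also a multiple of the right-hand side of \eqref{eq:section}. Neither factor depends on $F$, so \eqref{eq:section} holds after multiplying $\Phi$ by a constant. The remaining claims follow from $(1,0,\ldots,0)\succ s^2(B)\succ(1/n,\ldots,1/n)$, since $\sum_i\alpha_i^2$ is strictly Schur-convex.
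\end{proof}

\section{A correlation inequality on the matrix sphere}\label{sec:corr}

In this section $n\ge2$ is arbitrary. We identify a symmetric function $g$ on $\Sigma_n$ with the function $g\circ s^2$ on $\SSS$. We call an invariant probability measure $\mu$ on $\SSS$ \emph{peaked} if $\int g\dd\mu\ge\int g\dd\omega$ for all continuous Schur-convex $g$. We call it \emph{flat} if the reverse inequalities hold.

\begin{thm}\label{thm:corr}
If $f$ and $g$ are continuous and Schur-convex on $\Sigma_n$, then
$$
\int_{\SSS}fg\dd\omega\ge\int_{\SSS}f\dd\omega\int_{\SSS}g\dd\omega.
$$
In particular, a continuous Schur-convex density with respect to $\omega$ defines a peaked measure, and a continuous Schur-concave density defines a flat one.
\end{thm}

\begin{proof}
For $m\ge2$ let $\mathcal P_m$ be the space of symmetric homogeneous polynomials of degree $m$ in $\sigma$, and let $\mathcal C_m:=\{u\in\mathcal P_m:Du\ge0\text{ on }\R^n_+\}$. The Bernstein polynomials of a continuous Schur-convex function on $\Sigma_n$ converge uniformly to it, and they are Schur-convex by a theorem of Rinott \cite{Rinott}. We may thus assume that $f,g\in\mathcal C_m$. The main step is to show that the heat semigroup $P_t$ of $\SSS$ preserves $\mathcal C_m$.

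By \eqref{eq:weyl}, the Laplacian of $\Mat$ acts on symmetric functions of $\sigma$ as $4\mathcal L$, where
$$
\mathcal L=\sum_i\sigma_i\partial_i^2+b\sum_i\partial_i+2b\sum_{i<j}R_{ij},\qquad R_{ij}:=\frac{\sigma_i\partial_i-\sigma_j\partial_j}{\sigma_i-\sigma_j}.
$$
So $P_t$ acts on $\mathcal P_m$ as a positive multiple of $\exp(4tp_1\mathcal L)$, with $p_1=\sum_i\sigma_i$.

For $u\in\mathcal P_m$ put $h_{ij}:=(\partial_i-\partial_j)u/(\sigma_i-\sigma_j)$ and $h:=h_{12}=Du$. From $\partial_iR_{ij}u=R_{ij}\partial_iu-\sigma_jh_{ij}/(\sigma_i-\sigma_j)$ and the product rule we get
$$
D\mathcal Lu=\mathcal Lh+(\partial_1+\partial_2)h+2R_{12}h+\frac{2b}{\sigma_1-\sigma_2}\sum_{j\ge3}\sigma_j\Big[\frac{h-h_{1j}}{\sigma_1-\sigma_j}-\frac{h-h_{2j}}{\sigma_2-\sigma_j}\Big].
$$
Let $h^{ij}$ be $h$ with $\sigma_i$ and $\sigma_j$ exchanged. The relation $(\sigma_1-\sigma_j)(h_{1j}-h)=(\sigma_2-\sigma_j)(h_{2j}-h)$ turns the last term into $2b\sum_{i<j}\sigma_j(h^{ij}-h)/(\sigma_i-\sigma_j)^2$. Thus
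\begin{equation}\label{eq:intertwine}
D\mathcal Lu=\sum_i\sigma_i\partial_i^2h+b\sum_i\partial_ih+(\partial_1+\partial_2)h+2T_{12}h+2b\sum_{i<j}T_{ij}h,
\end{equation}
where $T_{ij}h:=R_{ij}h+\sigma_j(h^{ij}-h)/(\sigma_i-\sigma_j)^2$. By Taylor's formula $T_{ij}h$ is a polynomial, and it equals $\partial_ih+\frac12\sigma_j(\partial_i-\partial_j)^2h$ where $\sigma_i=\sigma_j$.

Suppose that $h\ge0$ on $\R_+^n$ and that $h$ vanishes at some point of $\R^n_+$. At this point $\partial_ih\ge0$, $\sigma_i\partial_ih=0$ and $h^{ij}\ge0$. Moreover, the Hessian of $h$ in the non-zero coordinates is positive semi-definite. So every term in \eqref{eq:intertwine} is non-negative there.

Now let $u\in\mathcal C_m$, $\eta>0$ and $u_*:=p_1^{m-2}\sum_i\sigma_i^2$. Solve $\dot u_t=p_1\mathcal Lu_t+\eta u_*$ in $\mathcal P_m$ with $u_0=u+\eta u_*$. Initially $Du_t>0$ on $\Sigma_n$. At a first zero of $Du_t$ on $\Sigma_n$ we would have $\partial_tDu_t\ge2\eta$, which is impossible. Letting $\eta\to0$ gives $P_t\mathcal C_m\subset\mathcal C_m$.

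Finally, for every Lipschitz function $f$ on $\SSS$ and $g\in\mathcal P_m$,
\begin{equation}\label{eq:cov}
\int fg\dd\omega-\int f\dd\omega\int g\dd\omega=\int_0^\infty\!\!\int\ip{\nabla f,\nabla P_tg}\dd\omega\dd t.
\end{equation}
For functions of $\sigma$, the spherical gradients satisfy
\begin{equation}\label{eq:carre}
\ip{\nabla f,\nabla g}=4\sum_i\sigma_i\Big(\partial_if-\sum_j\sigma_j\partial_jf\Big)\partial_ig=2\sum_{i,j}\sigma_i\sigma_j(\partial_if-\partial_jf)(\partial_ig-\partial_jg).
\end{equation}
This is non-negative on $\mathcal C_m\times\mathcal C_m$, which proves the theorem.
\end{proof}

For projections we need to compare a surface area measure with $\omega$. Its density need not be Schur-monotone, but \eqref{eq:cov} still applies.

\begin{proposition}\label{prop:surface}
Let $\nu_p$ be the normalized surface area measure of $\B_p$. Then $\nu_p$ is flat for $1\le p<2$ and peaked for $2<p\le\infty$.
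\end{proposition}

\begin{proof}
By weak continuity of surface area measures \cite{Sch} we may assume that $1<p<\infty$. Put $r=1/(p-1)$. Let $X=USV^*$ have a density proportional to $e^{-\|X\|_p^p}$, and let $Y=US^{p-1}V^*$ be the gradient of $\|\cdot\|_p^p/p$ at $X$. By the definition of the cone measure, $\int g\dd\nu_p$ is a fixed multiple of $\E g(Y)$ for all $1$-homogeneous $g$.

Put $\Delta_r(x,y):=(x^r-y^r)/(x-y)=r\int_0^1(ux+(1-u)y)^{r-1}\dd u$. A change of variables in \eqref{eq:weyl} shows that the density of $Y$, as a function of $\sigma=s^2(Y)$, is proportional to $\exp(-\sum_i\sigma_i^{(r+1)/2})\prod_{i,j=1}^n\Delta_r(\sigma_i,\sigma_j)^b$. By polar integration, the density of $\nu_p$ with respect to $\omega$ is therefore proportional to
$$
f(\sigma):=\Big(\sum_i\sigma_i^{(r+1)/2}\Big)^{-(Nr+1)/(r+1)}\prod_{i,j=1}^n\Delta_r(\sigma_i,\sigma_j)^b.
$$
If $p>2$, then $r<1$, and $f$ is symmetric, log-convex and tends to infinity at the boundary of $\Sigma_n$. We apply Theorem \ref{thm:corr} to $\min(f,t)$ and let $t\to\infty$.

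Now let $p<2$, so that $r>1$. Then $f$ vanishes on the boundary of $\Sigma_n$, and $\max(f,t)$ is Lipschitz on $\SSS$ for $t>0$. We use \eqref{eq:cov} for this function, together with the first expression in \eqref{eq:carre} and summation by parts, and let $t\to0$. It then suffices to prove that
$$
v_m:=\sum_{i\le m}\sigma_i\Big(\partial_i\log f-\sum_j\sigma_j\partial_j\log f\Big)\le0\qquad\text{whenever }\sigma_1>\dots>\sigma_n>0,\ 1\le m<n.
$$
Let $\pi$ be the probability vector proportional to $(\sigma_i^{(r+1)/2})$, and let $\theta=\sum_{i\le m}\pi_i\ge\sum_{i\le m}\sigma_i$. Put $w(x,y):=x\partial_x\log\Delta_r(x,y)$, so that $w(x,y)+w(y,x)=r-1$. Since $f$ is homogeneous of degree $-(N+1)/2$,
\begin{equation}\label{eq:vm}
v_m=\beta\sum_{i\le m}\sum_{j}w(\sigma_i,\sigma_j)-\frac{Nr+1}2\theta+\frac{N+1}2\sum_{i\le m}\sigma_i\le\beta\Big[\sum_{i\le m}\sum_jw(\sigma_i,\sigma_j)-\frac{r-1}2n^2\theta\Big].
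\end{equation}

The function $\zeta(v)=v/(e^v-1)$ satisfies $-\zeta'(v)\ge e^{-v}/2$ for $v>0$. Indeed, this is equivalent to $2(v-1+e^{-v})\ge(1-e^{-v})^2$, which follows by differentiation. For $i<j$ and $t=\log(\sigma_i/\sigma_j)$, Jensen's inequality now gives
$$
w(\sigma_j,\sigma_i)=\frac{\zeta(t)-\zeta(rt)}t\ge\frac12\int_1^re^{-ut}\dd u\ge\frac{r-1}2\,\frac{\pi_j}{\pi_i}.
$$
Using $\sum_{i\le m}1/\pi_i\ge m^2/\theta$, we conclude that
$$
\frac1{r-1}\sum_{i\le m}\sum_jw(\sigma_i,\sigma_j)\le\frac{m^2}2+m(n-m)-\frac{m^2(1-\theta)}{2\theta}=mn-\frac{m^2}{2\theta}\le\frac{n^2\theta}2.
$$
By \eqref{eq:vm} this proves $v_m\le0$.
\end{proof}

\section{Mixed monotonicity of spherical integrals}\label{sec:mixed}

The next theorem converts the order of Section \ref{sec:corr} into Schur-monotonicity. In contrast to Lemma \ref{lem:loop}, it must hold for all $\sigma\in\Sigma_n$. This includes the case where $A$ and $S$ are both close to low rank, in which $\ip{A,USV^*}$ is far from Gaussian.

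\begin{thm}\label{thm:mixed}
For every $\kappa>-2$ there are $n_1(\kappa)$ and $c>0$ such that
$$
\int_0^T\tau^{\kappa+1}(D_\alpha D_\sigma\varphi_n)(\tau\alpha,\sigma)\dd\tau\ge c\qquad\text{for all }n\ge n_1(\kappa),\ \alpha,\sigma\in\Sigma_n,\ 1\le T<\infty.
$$
\end{thm}

Let $G$ be a standard Gaussian vector in $\Mat$. We compare $\varphi_n$ with
$$
\Pi(\alpha,\sigma):=\E e^{-|AGS|^2/2}=\prod_{i,l}(1+\alpha_i\sigma_l)^{-b}.
$$
The integral in the theorem is not uniformly bounded, so the error has to be measured relative to the size of $\Pi$. The logarithmic slope of $\tau\mapsto\Pi(\tau\alpha,\sigma)$ is $-d(\tau)$, where
$$
d(\tau):=b\sum_{i,l}\frac{\tau\alpha_i\sigma_l}{1+\tau\alpha_i\sigma_l}
$$
is increasing and concave. For $q\ge1$ we truncate this slope and put
$$
\Pi_q(\alpha,\sigma):=\exp\Big(-\int_0^1\min\{d(\tau),q\}\frac{\mathrm d\tau}\tau\Big).
$$
Then $\Pi\le\Pi_q$ and $\Pi_q(t\alpha,\sigma)\le\max\{1,t^{-q}\}\Pi_q(\alpha,\sigma)$. We first estimate the error and then prove positivity for $\Pi$.

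\begin{lemma}\label{lem:gauss}
Fix $q\ge1$ and $j\ge0$. For large $n$, uniformly in $\alpha,\sigma\in\R_+^n$ and $i,l\le n$,
\begin{align}
\E\big[e^{-|AWS|^2/2}(1+|W_{il}|)^j\big]&\le K\,\Pi_q(\alpha,\sigma),\label{eq:ga}\\
\big|\E e^{-|AWS|^2/2}-\Pi(\alpha,\sigma)\big|&\le\eps_n\Pi_q(\alpha,\sigma).\label{eq:gb}
\end{align}
\end{lemma}

\begin{proof}
By scaling, symmetry and continuity we may assume that $|\alpha|_1=1$ and $\sigma_1\ge\dots\ge\sigma_n>0$. Put $Z:=\E e^{-|AWS|^2/2}$. A subscript $J$ denotes restriction to a set $J$ of columns. By Gram--Schmidt orthogonalization we can write $G_J=W_J\Gamma$, where $\Gamma$ is upper triangular with positive diagonal, independent of $W_J$, and $\Gamma^*\Gamma=G_J^*G_J/(\beta n)$. Then
\begin{equation}\label{eq:GS}
AG_JS_J=(AW_JS_J)(S_J^{-1}\Gamma S_J).
\end{equation}

\emph{Step 1.} Assume that $d(1)\le R$ for a fixed $R$. We prove both claims with $\Pi$ in place of $\Pi_q$. By concavity, $\sum_l\sigma_l/(1+\sigma_l)\le2R$. For fixed $\delta\in(0,1]$, the set $J=\{l:\sigma_l>\delta\}$ thus has at most $4R/\delta$ elements, and $\varrho:=\sum_{l\notin J}\sigma_l\le4R$. Also $\Pi=\Pi_Je^{-b\varrho+O(\delta)}$.

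Fix $\eta\le1/2$ and let $\mathcal E=\{|\Gamma-I|\le\eta\}$. Since the $\sigma_l$ decrease, $|S_J^{-1}\Gamma S_J-I|\le\eta$ on $\mathcal E$. By \eqref{eq:GS}, the ratio $|AG_JS_J|/|AW_JS_J|$ lies in $[1-\eta,1+\eta]$ there. The law of large numbers gives $\Pro(\mathcal E)\to1$. This remains true, uniformly, after tilting the law of $G_J$ by $\exp(-t|AG_JS_J|^2/2)$ with $0\le t\le4$. Indeed, the entries remain independent Gaussians, and the sum of their variances drops by at most $8R$. Since $\mathcal E$ is independent of $W_J$, it follows that
$$
\E e^{-|AW_JS_J|^2/2}=\Pi_J\,(1+O(\eta)+o(1)).
$$
On $\mathcal E$, each row of $W_J$ is at most twice as long as the corresponding row of $G_J$. So the same argument gives
\begin{equation}\label{eq:weightJ}
\E\big[e^{-|AW_JS_J|^2/2}(1+|W_{il}|)^j\big]\le K\Pi_J,\qquad l\in J.
\end{equation}
We may add any one index to $J$ here. Taking $\delta=1$ proves \eqref{eq:ga}.

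Given $W_J$, the variables $\xi_l=|AWe_l|^2$, $l\notin J$, are exchangeable and have bounded second moments. Their sum $\beta n-|AW_J|^2$ is fixed, so they are non-positively correlated. Thus $\sum_{l\notin J}\sigma_l\xi_l$ has conditional mean $\beta\varrho+O((|J|+|AW_J|^2)/n)$ and conditional variance $O(\delta)$. With \eqref{eq:weightJ} we obtain $Z=\Pi\,(1+O(\sqrt\delta)+O(\eta)+o(1))$, where the $O$-constants depend only on $R$. As $\delta$ and $\eta$ are arbitrary, \eqref{eq:gb} follows.

\emph{Step 2.} We claim that always $Z\le2\Pi(c\alpha,\sigma)$. Take $J=\{1,\ldots,n\}$. Let $\Xi$ be a diagonal matrix of random signs whose successive products $\Xi_{ll}\Xi_{l+1,l+1}$ are independent with means $\sqrt{\sigma_{l+1}/\sigma_l}$. As $\Gamma$ is upper triangular, $S^{-1}\Gamma S=\E_\Xi[\Xi\Gamma\Xi]$. Hence $\|S^{-1}\Gamma S\|_\infty\le\|\Gamma\|_\infty=\|G\|_\infty/\sqrt{\beta n}$. This is at most $K$ with probability at least $1/2$, independently of $W$. The claim follows from \eqref{eq:GS}.

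\emph{Step 3.} By Step 1 it remains to treat the case $d(1)>2q$. Choose $t<1$ with $d(t)=2q$. Step 2 gives
$$
Z+\Pi(\alpha,\sigma)\le K\Pi_{2q}(\alpha,\sigma)=Kt^{2q}\Pi(t\alpha,\sigma),\qquad\text{while}\qquad\Pi_q(\alpha,\sigma)\ge t^q\Pi(t\alpha,\sigma).
$$
The square of the left-hand side of \eqref{eq:ga} is at most $Z\cdot\E[e^{-t|AWS|^2/2}(1+|W_{il}|)^{2j}]$. So \eqref{eq:ga} follows from Step 1 applied to $t\alpha$. The left-hand side of \eqref{eq:gb} is at most $Kt^q\Pi_q$, which suffices if $t$ is small. If $t$ is bounded below, then $d(1)\le2q/t$ is bounded and Step 1 applies.
\end{proof}

\begin{lemma}\label{lem:error}
Fix $q\ge1$. Uniformly in $\alpha,\sigma\in\Sigma_n$ and $\tau>0$,
$$
\big|D_\alpha D_\sigma(\varphi_n-\Pi)\big|(\tau\alpha,\sigma)\le\eps_n\,w(\tau)\,\Pi_q(\tau\alpha,\sigma),\qquad w(\tau):=\frac{(1+\tau)^2}{\prod_{i=1}^2(1+\tau\alpha_i)(1+\tau\sigma_i)}.
$$
\end{lemma}

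\begin{proof}
We vary the four coordinates $x=\tau\alpha_1,\tau\alpha_2,\sigma_1,\sigma_2$. Put $h=1$ for the first two and $h=1/(1+\tau)$ for the last two, and let $r=x+h$. Each coordinate ranges over $[0,x+r]$ if $x\le h$, and over $[x,x+r]$ otherwise. Let $(\alpha',\sigma')$ be a point of the resulting box. Compared with $(\tau\alpha,\sigma)$, the products $\alpha'_i\sigma'_l$ have decreased by at most $4$ in total. So $d(u)$ has decreased by at most $4bu$, and $\Pi_q(\alpha',\sigma')\le K\Pi^*$ with $\Pi^*:=\Pi_q(\tau\alpha,\sigma)$.

Let $C=A'WS'$. Integrating \eqref{eq:ga}, applied to $u\alpha'$, against $u^{M-1}e^{-u/2}\dd u$ gives
\begin{equation}\label{eq:poly}
\E\big[(1+|C|^2)^{-M}(1+|W_{il}|)^j\big]\le K\Pi^*,\qquad M>q.
\end{equation}
By \eqref{eq:phipsi}, Lemma \ref{lem:haar}(iv) and \eqref{eq:gb}, it follows that $|\varphi_n-\Pi|\le\eps_n\Pi^*$ on the box.

Now divide each coordinate by its $r$. The sides of the box then have lengths in $[1,3/2]$, and each either starts at $0$ or lies in $[1/2,2]$. Differentiate $C$ with respect to the square roots of the new coordinates. The only non-zero derivatives are multiples of a row of $WS'$, of a column of $A'W$, or of one entry of $W$. Each unscaled coordinate $x'$ on the box satisfies $r\le x'+2h$, and we have $|\alpha'|_1\le2(1+\tau)$ and $|\sigma'|_1\le4$. So the squared norms of these derivatives are at most
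$$
|C|^2+\sum_{i,l}\lambda_{il}|W_{il}|^2,\qquad\text{with deterministic }\lambda_{il}\ge0,\quad\sum_{i,l}\lambda_{il}\le K.
$$
By the chain rule, Lemma \ref{lem:haar}(iv), Jensen's inequality and \eqref{eq:poly}, all derivatives of $\varphi_n$ of order at most $10$ in the square roots are bounded by $K\Pi^*$. The same holds for $\Pi$, since \eqref{eq:ga} is obvious with $G$ in place of $W$. By \eqref{eq:even}, $\|\varphi_n-\Pi\|_{C^5}\le K\Pi^*$ on the rescaled box. Thus \eqref{eq:interp} gives $\|\varphi_n-\Pi\|_{C^4}\le\eps_n\Pi^*$ there.

It remains to see that each of $D_\alpha$ and $D_\sigma$ costs two rescaled derivatives and a factor $K/(r_1r_2)$. Here $x_1\ge x_2$ is the relevant pair of coordinates, and $r_1=r_2+(x_1-x_2)$. If $x_1-x_2\le r_2$, then $r_1\le2r_2$ and the segment in \eqref{eq:D} lies in the box. Otherwise $x_1-x_2\ge r_1/2$, and we use the first expression in \eqref{eq:D}. The product of the four numbers $1/r$ is at most $w(\tau)$.
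\end{proof}

\begin{lemma}\label{lem:positive}
For $\alpha,\sigma\in\R_+^n$ put
$$
a:=\sum_l\frac{\sigma_l^2}{(1+\alpha_1\sigma_l)(1+\alpha_2\sigma_l)},\qquad a':=\sum_i\frac{\alpha_i^2}{(1+\alpha_i\sigma_1)(1+\alpha_i\sigma_2)}.
$$
Then $D_\alpha D_\sigma\Pi\ge0$. Moreover, with an absolute constant $c>0$,
\begin{itemize}
\item[(i)] $D_\alpha D_\sigma\Pi\ge c\,aa'\,\Pi$ if $\alpha_1\alpha_2\sigma_1\sigma_2\notin[1/4,4]$,
\item[(ii)] $D_\alpha D_\sigma\Pi\ge c\,\Pi$ if $(\alpha_1+\alpha_2)(\sigma_1+\sigma_2)\le c$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $e_1=\alpha_1+\alpha_2$, $e=\alpha_1\alpha_2$, $f_1=\sigma_1+\sigma_2$ and $f=\sigma_1\sigma_2$. In these variables $D_\alpha=-\partial_e$ and $D_\sigma=-\partial_f$. Let $P=\prod_{i,l\le2}(1+\alpha_i\sigma_l)$. Then $a\ge P_e/P\ge0$ and $a'\ge P_f/P\ge0$. Since $b\ge1/2$,
\begin{equation}\label{eq:DDPi}
\frac{D_\alpha D_\sigma\Pi}{b\,\Pi}=b\,aa'+\frac{P_eP_f-PP_{ef}}{P^2}\ge\frac12\Big(aa'-\frac{P_eP_f}{P^2}\Big)+\frac{Q}{P^2},\qquad Q:=\tfrac32P_eP_f-PP_{ef}.
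\end{equation}
Set $z=e_1f_1/4$, $y=\sqrt{ef}$, $v=(e_1^2f+f_1^2e)/4$ and $g=4z+2y^2-2$. Then $z\ge y$, $2yz\le v\le z^2+y^2$, and
$$
P=(1-y^2)^2+4z(1+y^2)+4v,\qquad P_eP_f=16z^2+4vg+y^2g^2,\qquad P_{ef}=g+2y^2.
$$
Thus $Q$ and $P_eP_f$ are affine in $v$. At $v=2yz$ we find
$$
Q=(1+y)^2\big[8z(z-y)+(1-y)^2(4z+2+2y^2)\big],\qquad P_eP_f=(1+y)^2(4z+2y^2-2y)^2,
$$
and at $v=z^2+y^2$ we find
$$
Q=(1+y^2+2z)\big[4(z^2-y^2)+2(1-y^2)^2\big],\qquad P_eP_f=2(1+y^2+2z)(4z^2+y^2g).
$$
Both square brackets are non-negative, and both are at least $c(1+y^2+z)^2$ if $y\notin[1/2,2]$. Hence $Q\ge0$ always, and $Q\ge cP_eP_f$ if $y\notin[1/2,2]$. Finally, $Q/P^2\to2$ as $z\to0$. All claims now follow from \eqref{eq:DDPi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
Let $q=\kappa+5$, and write $\Pi(\tau)$ and $\Pi_q(\tau)$ for the values at $(\tau\alpha,\sigma)$. Put
$$
I(T):=\int_0^T\tau^{\kappa+1}w(\tau)\Pi(\tau)\dd\tau,
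$$
so that $I(T)\ge c$ for $T\ge1$. The logarithmic slope of $w$ lies in $[-4,2]$, and $\Pi$ is decreasing.

Let $\tau_*$ solve $d(\tau_*)=q$, with $\tau_*=\infty$ if there is no solution. Then $\Pi_q=\Pi$ up to $\tau_*$, and $\Pi_q$ decays like $\tau^{-q}$ afterwards. If $\tau_*<\infty$, this gives
\begin{equation}\label{eq:beyond}
\int_{\tau_*}^\infty\tau^{\kappa+1}w\,\Pi_q\dd\tau\le\tau_*^{\kappa+2}w(\tau_*)\Pi(\tau_*)\le KI(\tau_*).
\end{equation}
By Lemma \ref{lem:error}, replacing $\varphi_n$ by $\Pi$ thus changes the integral in the theorem by at most $\eps_nI(T)$. It remains to show that
$$
J(T):=\int_0^T\tau^{\kappa+1}(D_\alpha D_\sigma\Pi)(\tau\alpha,\sigma)\dd\tau\ge cI(T).
$$
By Lemma \ref{lem:positive} the integrand is non-negative, and part (ii) gives $J(T)\ge c$. Let $\gamma=\max_{i,l}\alpha_i\sigma_l$.

\emph{Case 1: $\gamma\le1/(4q)$.} Since $d(\tau)\ge b\tau/(1+\gamma\tau)$, we have $\tau_*\le4q$. Then \eqref{eq:beyond} gives $I(T)\le K$, and the claim follows.

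\emph{Case 2: $\gamma>1/(4q)$.} At $(\tau\alpha,\sigma)$ we have $aa'\ge\gamma^2\tau^2(1+\tau)^{-2}w(\tau)$. So Lemma \ref{lem:positive} gives $D_\alpha D_\sigma\Pi\ge cw\Pi$ for all $\tau$ outside at most one interval $[\tau_0,4\tau_0]$. If $\tau_0\le T$, the contribution of this interval to $I(T)$ is at most $K$ times that of $[\tau_0/2,\tau_0]$. Again $J(T)\ge cI(T)$.
\end{proof}

For a measure $\mu$ on $\SSS$ we write $\hat\mu(B):=\int\cos(\beta n\ip{B,X})\,\mu(\mathrm dX)$.

\begin{cor}\label{cor:fourier}
Let $\kappa>-2$ and $n\ge n_1(\kappa)$. Let $\mu\ne\omega$ be peaked and put $\epsilon=1$, or let it be flat and put $\epsilon=-1$. There is $c_\mu>0$ such that for all $B,B'\in\SSS$ with $s^2(B)\succ s^2(B')$ and all $T\ge1$,
$$
\epsilon\int_0^T\tau^{\kappa-1}\big[\hat\mu(\sqrt\tau B)-\hat\mu(\sqrt\tau B')\big]\dd\tau\ge c_\mu\big(\|B\|_4^4-\|B'\|_4^4\big).
$$
\end{cor}

\begin{proof}
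Let $\alpha'=s^2(B')$. With $c$ from Theorem \ref{thm:mixed}, define on $\Sigma_n\times\Sigma_n$
$$
\Psi(\alpha,\sigma):=\int_0^T\tau^{\kappa-1}\big[\varphi_n(\tau\alpha,\sigma)-\varphi_n(\tau\alpha',\sigma)\big]\dd\tau-\frac c4\sum_i(\alpha_i^2-\alpha_i'^2)\sum_l\sigma_l^2.
$$
By symmetry the bracket is $O(\tau^2)$, so $\Psi$ is smooth. Theorem \ref{thm:mixed} says that $D_\sigma\Psi$ is Schur-convex in $\alpha$, and it vanishes at $\alpha=\alpha'$. Hence $\Psi(s^2(B),\cdot)$ is Schur-convex. We integrate it against $\epsilon(\mu-\omega)$. Since $\hat\omega$ is radial, this gives the claim with $c_\mu=\frac c4\,\epsilon\int\|X\|_4^4\,(\mu-\omega)(\mathrm dX)\ge0$.

For every symmetric polynomial $g$, both functions $t\sum_l\sigma_l^2\pm g$ are Schur-convex on $\Sigma_n$ if $t$ is large. So $c_\mu=0$ would imply $\int g\dd\mu=\int g\dd\omega$ for all such $g$, and thus $\mu=\omega$.
\end{proof}

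\section{Application to sections and projections: invariant bodies}\label{sec:appl}

\subsection{Sections of invariant star bodies}
Let $\K\subset\Mat$ be an invariant star body, so that its gauge $\|\cdot\|_\K$ is a positive continuous function of $s^2(X)$ on $\SSS$. We say that $\K$ has \emph{sign} $\epsilon=1$ if this function is Schur-concave, and sign $\epsilon=-1$ if it is Schur-convex. The ball $\B_p$ has sign $\epsilon_p$. More generally, unit balls of invariant norms that are $2$-concave with constant one have sign $1$, and those that are $2$-convex with constant one have sign $-1$.

\begin{thm}\label{thm:general}
For every $k\ge1$ there is $n_0(k)$ such that the following holds for all $n\ge n_0(k)$ and all invariant star bodies $\K\subset\Mat$ of sign $\epsilon$ other than Euclidean balls. Let $\iota:F\to F'$ be a linear isometry between $k$-dimensional subspaces with $s^2(B)\succ s^2(\iota B)$ for all $B\in F$. Then
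$$
\epsilon\big(\vol(\K\cap F^\perp)-\vol(\K\cap F'^\perp)\big)\ge0,
$$
with equality if and only if $B$ and $\iota B$ have the same singular values for all $B\in F$. In particular, $\epsilon\,\vol(\K\cap F^\perp)$ is maximal exactly for the rank-one subspaces $F$. It is minimal exactly for the Hurwitz--Radon subspaces, provided that these exist in dimension $k$.
\end{thm}

\begin{proof}
Take $n_0(k)\ge\max\{n_1(k/2),k+1\}$. Let $\mu$ be the probability measure on $\SSS$ with density proportional to $\|X\|_\K^{k-N}$. By Theorem \ref{thm:corr} it is peaked if $\epsilon=1$ and flat if $\epsilon=-1$, and $\mu\ne\omega$. With $P_F$ the orthogonal projection onto $F$, we have
$$
\int_Fe^{-\eta|B|^2}\hat\mu(B)\dd B=\Big(\frac\pi\eta\Big)^{k/2}\int_{\SSS}\exp\Big(-\frac{(\beta n)^2|P_FX|^2}{4\eta}\Big)\mu(\mathrm dX).
$$
The density of $\mu$ is continuous. As $\eta\to0$, the right-hand side therefore tends to a multiple of $\int\|X\|_\K^{k-N}\omega_{F^\perp}(\mathrm dX)$, that is, of $\vol(\K\cap F^\perp)$. The factor is positive and does not depend on $F$. Thus $\vol(\K\cap F^\perp)-\vol(\K\cap F'^\perp)$ is a positive multiple of
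$$
\lim_{\eta\to0}\int\!\!\int_0^\infty\eta e^{-\eta T}\int_0^T\tau^{k/2-1}\big[\hat\mu(\sqrt\tau B)-\hat\mu(\sqrt\tau\,\iota B)\big]\dd\tau\dd T\ \omega_F(\mathrm dB).
$$
The range $T<1$ does not contribute to the limit. By Corollary \ref{cor:fourier}, $\epsilon$ times this limit is at least $c_\mu\int(\|B\|_4^4-\|\iota B\|_4^4)\,\omega_F(\mathrm dB)$. This is positive unless $\iota$ preserves singular values, in which case the bracket vanishes.
\end{proof}

\begin{rmk}
Some restriction on $n$ is necessary in Theorem \ref{thm:general}. Let $\beta=1$, $n=3$ and $k=1$. The densities of $\ip{E_{11},U}$ and $\ip{I/\sqrt3,U}$ at their regular value $0$ are $1/2$ and $3/(2\pi)<1/2$. Hence the conclusion fails if $\|X\|_\K^{-8}$ is a constant plus a Schur-concave bump that is concentrated near $s^2(X)=(\frac13,\frac13,\frac13)$.
\end{rmk}

\subsection{Projections of matrix $p$-balls}

\begin{thm}\label{thm:proj}
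There is an absolute constant $n_0$ such that for all $n\ge n_0$ and $1\le p\le\infty$, $p\ne2$, the function
$$
B\mapsto\epsilon_p\vol(P_{B^\perp}\B_p),\qquad B\in\SSS,
$$
is strictly Schur-convex in $s^2(B)$. For $p<2$, the hyperplane projection is thus largest exactly if $B$ has rank one, and smallest exactly if $B$ is a multiple of a unitary matrix. For $p>2$ these roles are exchanged.
\end{thm}

\begin{proof}
By Cauchy's formula, the volume of the projection is a fixed multiple of $\int|\ip{B,X}|\,\nu_p(\mathrm dX)$, and hence of $\int_0^\infty\tau^{-3/2}(1-\hat\nu_p(\sqrt\tau B))\dd\tau$. Minkowski's uniqueness theorem gives $\nu_p\ne\omega$; see \cite{Sch} for both facts. The claim follows from Proposition \ref{prop:surface} and Corollary \ref{cor:fourier} with $\kappa=-1/2$.
\end{proof}

\subsection{Moments of $p$-radial distributions}
Finally, we return to the distributions of Kaufmann and Th\"ale \cite{KT}. A random matrix in $\B_p$ is $p$-radial if it has the form $Z=R\Theta$, where $\Theta$ follows the cone measure and $R\in(0,1]$ is independent of $\Theta$. Since $\E\ip{B,Z}^2$ is constant on $\SSS$, the next result identifies the extremizers in the Khinchin inequalities for $Z$ in the stated range.

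\begin{cor}
Let $0<q<4$, $q\ne2$, and $n\ge n_1(-q/2)$. For every $0<p\le\infty$, $p\ne2$, and every $p$-radial $Z$, the function $B\mapsto\epsilon_p(q-2)\,\E|\ip{B,Z}|^q$ on $\SSS$ is strictly Schur-convex in $s^2(B)$.
\end{cor}

\begin{proof}
The moment is a fixed multiple of $\int|\ip{B,X}|^q\mu(\mathrm dX)$, where $\mu$ has a density proportional to $\|X\|_p^{-N-q}$ on $\SSS$. By Theorem \ref{thm:corr}, $\mu$ is peaked for $p<2$ and flat for $p>2$. For $q<2$, $|x|^q$ is a positive multiple of $\int_0^\infty\tau^{-q/2-1}(1-\cos(\sqrt\tau x))\dd\tau$. For $2<q<4$ it is a positive multiple of $\int_0^\infty\tau^{-q/2-1}(\cos(\sqrt\tau x)-1+\tau x^2/2)\dd\tau$. The quadratic term has the same $\mu$-mean for all $B\in\SSS$, so Corollary \ref{cor:fourier} applies with $\kappa=-q/2$.
\end{proof}

\end{document}
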